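# A short convergence proof for the nonmonotone trust region method based on the Metropolis criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, He, Yuan and Cao introduced a nonmonotone trust region method based on the Metropolis criterion. Their main theorem gives $\liminf\|g_k\|=0$ when the initial level set is bounded, the model matrices $B_k$ are uniformly positive definite, and $\sum_k 1/(1+\max_{i\le k}\|B_i\|)=\infty$. Their analysis also uses three further properties: bounded matrices, bounded iterates, and a quadratic Taylor bound. We give a short, self-contained proof for continuously differentiable objectives in which any one of these three suffices. The key step is one telescoping inequality, which requires neither an estimate of the line search step size nor a count of successful iterations. A separate example with BFGS updates shows that the three properties cannot all be omitted.

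**Keywords:** optimization; trust region method; Metropolis criterion; nonmonotone; potential function

**Mathematics Subject Classification:** 49M37, 65K05, 90C30

## 1. Introduction

Trust region methods are a standard tool of unconstrained optimization [3]. They minimize a quadratic model over a ball and adjust its radius by comparing the actual and predicted reductions. A basic question about any such method is whether it produces arbitrarily small gradients.

Many variants relax the treatment of a poor trial step. Nocedal and Yuan [9] performed a line search along a rejected step. Grippo et al. [6] allowed the objective values to increase, and Zhang and Hager [13] measured progress against an average of earlier values. Gu and Mo [7] used such an average in a trust region method with line search. Zhang, He, Yuan and Cao [14] then let a Metropolis probability determine both the acceptance of the step and the weight in the average. Their convergence proof passes through eight lemmas, one of which rests on a step size estimate from [7].

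The growth condition on the model matrices in [14] goes back to Powell [10] and Toint [12]. The established way to use it is a counting lemma of Powell, which extends a summability estimate from the successful iterations to all iterations. Its proof divides the indices according to the proportion of successes so far and treats the two classes separately. This lemma is still the tool used by Grapiglia et al. [5] and by Rieussec and Bastin [11, Lemma 3.3].

A different idea, used by Chen et al. [2] for random models, is to combine the objective value and the squared radius into a potential. We borrow this idea, but use a concave function of the radius that changes with the model matrices. We are not aware of an earlier use of this function for this purpose. The resulting analysis has the following features.

**One Telescoping Inequality:** The potential pays for every iteration, successful or not. This replaces Powell's lemma.

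**No Line Search Estimates:** We use only the fact that the line search does not exceed the reference value. The step size and step length estimates of [14, Lemmas 3.4 and 3.7] are not needed.

**Fewer Hypotheses:** Of the three auxiliary properties used in [14], listed in Assumption 3.3 below, any one is enough. In particular, the proof covers unbounded model matrices when either of the other two properties holds.

Section 2 recalls the algorithm, and Section 3 contains the entire convergence proof. Section 4 shows that Assumption 3.3 cannot be deleted. Section 5 concludes the paper.

## 2. The nonmonotone trust region method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and consider the problem $\min_{x\in\mathbb R^n}f(x)$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Norms are Euclidean. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, the trial step $d_k$ solves

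$$\min_{\|d\|\le\Delta_k}\ m_k(d)=g_k^Td+\tfrac12d^TB_kd. \tag{2.1}$$

The predicted reduction $P_k=-m_k(d_k)$ is positive when $g_k\ne0$. For a reference value $R_k$ and a temperature $T_k$, set

$$r_k=\frac{R_k-f(x_k+d_k)}{P_k},\qquad p_k=\min\left\{1,\ \exp\left(\frac{r_k-\tau}{T_k}\right)\right\}. \tag{2.2}$$

**Algorithm 2.1** ([14]).

**Step 0.** Choose $x_0$, positive numbers $\Delta_0,T_0,\xi$, and parameters $v>1$, $\lambda,\beta\in(0,1)$, $0<\delta\le\frac12$, $0<\tau\le\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Set $R_0=f_0$, $B_0=\xi I$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Obtain $d_k$ from (2.1).

**Step 3.** Evaluate (2.2) and draw a random number $l_k\in[e^{-v},e^{-1/v}]$.

**Step 4.** If $p_k\ge l_k$, accept the step: $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k+\lambda^id_k$, where $i\ge0$ is the least integer with

$$f(x_k+\lambda^id_k)\le R_k+\delta\lambda^ig_k^Td_k. \tag{2.3}$$

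**Step 5.** Set $\Delta_{k+1}=\gamma_1\Delta_k$ if $r_k\le\eta_1$, $\Delta_{k+1}=\gamma_2\Delta_k$ if $r_k\ge\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

**Step 6.** Set $R_{k+1}=(1-p_k)R_k+p_kf_{k+1}$ and $T_{k+1}=\beta T_k$. Form $B_{k+1}$ by a quasi-Newton update, increase $k$, and return to Step 1.

**Remark 2.1.** As in [14], the analysis concerns runs that generate an infinite sequence. We have set the stopping tolerance to zero, so the conclusion implies that such a run meets every positive tolerance. All arguments hold for every realization of $\{l_k\}$.

## 3. Convergence analysis

Put

$$M_k=1+\max_{0\le i\le k}\|B_i\|,\qquad E_k=\max\{0,\ f(x_k+d_k)-f_k-g_k^Td_k\}.$$

**Assumption 3.1.** *The level set $\{x: f(x)\le f(x_0)\}$ is bounded.*

**Assumption 3.2.** *There is $m>0$ such that $d^TB_kd\ge m\|d\|^2$ for all $d$ and $k$.*

**Assumption 3.3.** *At least one of the following holds:*

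- *(a) $\{B_k\}$ is bounded;*
- *(b) $\{x_k\}$ is bounded;*
- *(c) there is $M$ such that $E_k\le\frac12M\|d_k\|^2$ for all $k$.*

**Remark 3.1.** Assumption 3.3 adds nothing to the setting of [14], where all three properties are used. Property (a) is laid down in Remark 3.1 of that paper, (b) is asserted through $f_k\le f_0$ in the proof of its Lemma 3.6, and (c) is its inequality (3.9). We list them explicitly because they do not follow from the other hypotheses, as Section 4 shows.

Assumption 3.1 implies that $f$ is bounded below on $\mathbb R^n$, and Assumption 3.2 implies

$$g_k^Td_k\le m_k(d_k)=-P_k<0. \tag{3.1}$$

These are the only uses of those two assumptions. The first lemma is the cooling argument of [14], restricted to the indices for which it is valid.

**Lemma 3.1.** *Let Assumption 3.2 hold, and fix $K$ with $vT_K\le\tau$. Then $f_{k+1}\le R_{k+1}\le R_k$ for all $k\ge K$.*

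*Proof.* If the step is accepted, then $p_k\ge e^{-v}$, so $r_k\ge\tau-vT_k\ge0$ and $f_{k+1}\le R_k$. If it is rejected, (2.3) and (3.1) give the same inequality. Finally, $R_{k+1}$ is a convex combination of $f_{k+1}$ and $R_k$. □

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Put $u_k=\varepsilon/M_k$ and $w_k=\min\{\Delta_k,u_k\}$. Then*

$$P_k\ge\tfrac12\varepsilon w_k\qquad\text{and}\qquad\sum_{k=0}^\infty w_k<\infty .$$

*Proof.* The first claim is the usual Cauchy estimate. The vector $-w_kg_k/\|g_k\|$ is feasible in (2.1), so $P_k\ge\varepsilon w_k-\frac12M_kw_k^2\ge\frac12\varepsilon w_k$.

For the second claim, define

$$V_k=\int_0^{\Delta_k}\min\{1,u_k/t\}\,dt\ \ge 0.$$

Since $u_{k+1}\le u_k$ and the integrand is nonincreasing in $t$,

$$V_{k+1}-V_k\le\int_{\Delta_k}^{\Delta_{k+1}}\min\{1,u_k/t\}\,dt\le\left(\frac{\Delta_{k+1}}{\Delta_k}-1\right)w_k, \tag{3.2}$$

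whichever of the two radii is larger. With $C=2(\gamma_2-\gamma_1)/(\eta_1\varepsilon)$, we claim that

$$(1-\gamma_1)w_k\le (V_k-V_{k+1})+C(R_k-R_{k+1}),\qquad k\ge K. \tag{3.3}$$

If $r_k\le\eta_1$, then $\Delta_{k+1}=\gamma_1\Delta_k$, and (3.3) follows from (3.2) and Lemma 3.1.

If $r_k>\eta_1$, then $p_k=1$ because $\eta_1\ge\tau$. The step is accepted, and $R_k-R_{k+1}=r_kP_k\ge\frac12\eta_1\varepsilon w_k$. The right side of (3.3) is therefore at least $(1-\gamma_2)w_k+(\gamma_2-\gamma_1)w_k$, as required.

Now sum (3.3). The right side telescopes, and its partial sums are bounded above because $V_{k+1}\ge0$ and $R_{k+1}\ge f_{k+1}\ge\inf f$. □

**Theorem 1.** *Let $f$ be continuously differentiable, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. If Assumptions 3.1–3.3 hold and $\sum_{k=0}^\infty1/M_k=\infty$, then*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$, and Lemma 3.2 applies. In particular, $w_k\to0$.

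Case (a) of Assumption 3.3 reduces to case (b). Indeed, under (a) we have $\inf u_k>0$, so $\Delta_k=w_k$ eventually, and $\sum\|x_{k+1}-x_k\|\le\sum\Delta_k<\infty$.

We now follow the classical argument that a small radius is not reduced [3, Chapter 6]. Along the indices $k>K$ with $\Delta_k\le u_k$, we have $\|d_k\|\le w_k\to0$, and hence $E_k=o(w_k)$. This is immediate under (c). Under (b), it follows from the mean value theorem and the uniform continuity of $\nabla f$ on bounded sets. At these indices, $R_k\ge f_k$ and (3.1) give

$$r_k\ge\frac{-g_k^Td_k-E_k}{P_k}\ge1-\frac{2E_k}{\varepsilon w_k}=1-o(1).$$

Thus, from some index $N$ on, the radius is reduced only when $\Delta_k>u_k$. Since $u_{k+1}\le u_k$, it follows that

$$\frac{\Delta_{k+1}}{u_{k+1}}\ge\min\left\{\frac{\Delta_k}{u_k},\ \gamma_1\right\},\qquad k\ge N.$$

By induction, $w_k\ge cu_k=c\varepsilon/M_k$ for $k\ge N$, where $c=\min\{\Delta_N/u_N,\gamma_1\}>0$. Lemma 3.2 then gives $\sum1/M_k<\infty$, a contradiction. □

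**Remark 3.2.** By Lemma 3.1, property (b) is automatic if $vT_0\le\tau$ or if all level sets of $f$ are bounded. Exact solution of (2.1) was used only to bound $P_k$ from below. The theorem therefore also covers any feasible steps with $P_k\ge\frac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}$.

**Remark 3.3.** The last step of the proof in [14] passes from $\sum p_k/M_k<\infty$ to $\sum1/M_k<\infty$, although no positive lower bound for $p_k$ is established on rejected steps. Inequality (3.3) avoids this difficulty, because it asks for a quantitative decrease of $R_k$ only when $p_k=1$.

## 4. A counterexample

This section is not needed for the proof of Theorem 1. It shows that the theorem of [14] is false if it is read without any of the properties in Assumption 3.3. As in the constructions of Dai [4] and Cartis et al. [1], we prescribe the run first and fit a function to it afterwards.

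Every step will be accepted. With $y_k=g_{k+1}-g_k$, the BFGS update used in the experiments of [14] is then

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}.$$

If $B_k$ is positive definite and $y_k^Td_k>0$, then $B_{k+1}$ is positive definite and satisfies [8, Chapter 6]

$$B_{k+1}d_k=y_k,\qquad \det B_{k+1}=\frac{y_k^Td_k}{d_k^TB_kd_k}\det B_k. \tag{4.1}$$

**Proposition 4.1.** *There are $f\in C^\infty(\mathbb R^2)$ and admissible initial data for which Algorithm 2.1 with BFGS updates, for every realization of $\{l_k\}$, generates an infinite sequence satisfying Assumptions 3.1 and 3.2, $\sum1/M_k=\infty$, and $\|g_k\|\ge1/6$ for all $k$.*

*Proof.* Take $\gamma_1=1/4$, $\gamma_2=2$, $x_0=0$, $\Delta_0=1$, $B_0=I$ and $g_0=(1,0)^T$. The remaining parameters are arbitrary, except for $T_0$, which is chosen below. At each iteration we prescribe the next gradient and whether the radius contracts or expands, and we set $x_{k+1}=x_k+d_k$.

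*The run.* We proceed in stages $j=0,1,\dots$. In stage $j$ put $t=t_j=1/(j+j_0)$, where $j_0$ is a sufficiently large constant. All constants implied by $O(\cdot)$ are absolute. Each stage starts with an orthonormal basis $e_1,e_2$ such that:

- the gradient is parallel to $e_1$ and has norm $G_0\in[1/2,2]$;
- the matrix is $ae_1e_1^T+\sigma e_2e_2^T$, with $a\ge1$ and $\sigma\in[1/2,2]$;
- the angle between $e_2$ and $(0,1)^T$ is at most $\pi/4$.

Stage 0 uses the standard basis. While the gradients remain parallel to $e_1$, the step is opposite to the gradient and has length $\min\{\Delta_k,\|g_k\|/a\}$. We call such steps *axial*. For the choices in (1)–(3) below, the update only replaces $a$ by $\|y_k\|/\|d_k\|$. In particular, a *reversal* $g_{k+1}=-g_k$ increases $a$ and gives $\|d_{k+1}\|=\min\{\Delta_{k+1},\|d_k\|/2\}$. A stage has four parts.

(1) Contract and reverse until an iteration with $\|d_k\|=\Delta_k$ has been completed. This happens because $\|d_k\|/\Delta_k$ doubles until it is capped at $1$. Afterwards $a\Delta_{k+1}=G_0/2$.

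(2) Contract with $y_k=B_kd_k$, which leaves $B_k$ and $M_k$ unchanged, for $\lceil M_k\rceil$ iterations. This adds at least $1$ to $\sum1/M_k$. The total change of the gradient is less than $\frac{G_0}{2}(1+\frac14+\cdots)=\frac23G_0$. Hence its norm stays in $[G_0/3,G_0]$, and all these steps have length $\Delta_k$.

(3) Expand and reverse until reaching an index $k$ with $\Delta_k\ge1$ and $h:=\|d_k\|\le t^4$. Orient $e_1$ so that $g_k=Ge_1$ and $d_k=-he_1$, where $G\in[1/6,2]$. Either orientation can be obtained, by making one more reversal if necessary.

(4) Expand at iterations $k$ and $k+1$. Put $z=e_1+te_2$ and $y_k=-(G+1)z$. Then

$$g_{k+1}=-z-Gte_2,\qquad B_{k+1}=\frac{G+1}{h}zz^T+\sigma e_2e_2^T .$$

The least eigenvalue of $B_{k+1}$ is at least $\det B_{k+1}/\operatorname{tr}B_{k+1}\ge1/4$. The unconstrained minimizer of the model is

$$d=\Big(\frac{h}{G+1}-ts\Big)e_1+se_2,\qquad s=\frac{Gt}{\sigma}\in[t/12,\,4t].$$

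It lies inside the trust region, so $d_{k+1}=d$. Choose $y_{k+1}=\sigma_+d$, where

$$\sigma_+=\frac{d^TB_{k+1}d}{\|d\|^2}=\frac{h/(G+1)+\sigma s^2}{\|d\|^2}=\sigma\,(1+O(t^2)).$$

Then $g_{k+2}$ is orthogonal to $d$ and has norm $1+O(t)$. By (4.1), $B_{k+2}d=\sigma_+d$ and $\det B_{k+2}=(G+1)\sigma/h$. The other eigenvalue of $B_{k+2}$ is therefore at least $1/(2t^4)$.

The next stage starts at $x_{k+2}$, with $d/\|d\|$ as its second basis vector. This vector is obtained by turning $e_2$ toward $-e_1$ through an angle $O(t)$. We choose the orientation in (3) so that the turn is toward $(0,1)^T$, either choice being allowed if $e_2=(0,1)^T$. This preserves the angle condition. Also, $\sigma$ starts at $1$ and stays in $[1/2,2]$ because $\sum t_j^2$ is small. The construction therefore continues indefinitely, with $\|g_k\|\ge1/6$, with $m=1/4$ in Assumption 3.2, and with $\sum1/M_k=\infty$.

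*The iterates.* Within a stage, each axial step is at most half as long as the preceding one, so the iterates of that stage are distinct. The axial steps of stage $0$ are horizontal. Those of stage $j\ge1$ have total length $O(t_j^4)$, by the eigenvalue bound above. The final step of stage $j$ raises the second coordinate by at least $t_j/(12\sqrt2)$. Thus every iterate of stage $j+1$ lies at least $t_j/20$ higher than every iterate of stage $j$. All iterates are therefore distinct, and $\|x_k\|\to\infty$.

Moreover, $P_k\le2\|d_k\|$ for axial steps, and the final step of stage $j$ has predicted reduction $O(t_j^2)$. Hence $S=\sum P_k$ is finite.

*The function.* Set $f_0=0$ and $f_1=3S$, and choose $T_0$ so large that $p_0\ge e^{-1/v}$. The first step is then accepted, the radius contracts as prescribed, and $R_1=3p_0S>S$. For $k\ge1$ set $f_{k+1}=R_k-r_kP_k$, with $r_k=\eta_1$ for a prescribed contraction and $r_k=\eta_2$ for a prescribed expansion. Then $p_k=1$, the step is accepted, and $R_{k+1}=f_{k+1}\ge R_1-S>0$.

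Let $A_k(x)=f_k+g_k^T(x-x_k)$. Choose disjoint closed discs $D_k$ centered at $x_k$, of radius at most $1$, such that $A_k>0$ on $D_k$ for $k\ge1$. Let $\chi_k:\mathbb R^2\to[0,1]$ be smooth, supported in $D_k$, and equal to $1$ near $x_k$. The sum

$$f=1+\sum_{k=0}^\infty\chi_k\,(A_k-1)$$

is locally finite, so $f$ is smooth and has the prescribed values and gradients. It is positive outside $D_0$, while $f(x_0)=0$. Hence Assumption 3.1 holds. □

## 5. Conclusions

Once the temperature is low, the reference values of Algorithm 2.1 are nonincreasing. Combining them with the integral $V_k$ gives the telescoping inequality (3.3), and the classical lower bound on the radius completes the argument. This proves the convergence theorem of [14] for every realization of the random numbers, using any one of the three auxiliary properties on which the original analysis relies. Proposition 4.1 shows that the conclusion can fail when all three are dropped.
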